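# SELECTING GROUPS OF CORRELATED PREDICTORS WITH SELECTED-MODEL FALSE DISCOVERY RATE CONTROL AND NEAR-MINIMAX PREDICTION RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a selected group of predictors false if its effect, given the other selected groups, is zero or does not point in the estimated direction. For regression with Gaussian errors of known variance $\sigma^2$, we show that the resulting false discovery rate can be kept below any level $q$, in finite samples and for every design, at a small cost in prediction. A randomized backward elimination prunes any fixed $d$-dimensional model to this level in polynomial time, and adds at most $C\sigma^2d\log^4(e/q)$ to its approximation error. For small $q$, a cost of order $\sigma^2d\log(1/q)$ is unavoidable. Combined with an exponential-time first stage, the method has risk at most $(2+\varepsilon)\sigma^2k\log(m/k)$ when $k$ out of $m$ groups of bounded rank are relevant, $q$ and $\varepsilon$ are fixed, and $k/m$ is small. It does not use $k$, and the constant 2 is optimal already for orthogonal designs.

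## 1 Introduction

### 1.1 Motivation

Consider the model

$$y=\mu+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n),\tag{1.1}$$

where $\mu$ equals, or is to be approximated by, $X\beta$ for a given $n$ by $p$ matrix $X$. The columns of $X$ are divided into groups $I_1,\dots,I_m$, possibly singletons. A method for selecting groups should report few false ones, and the model it reports should predict well.

Group SLOPE (gSLOPE) [1, 2] controls the group false discovery rate (gFDR) when different groups are orthogonal. In genetic studies one tries to approach this situation by clustering the markers. Brzyski [1, Section 7] notes that the outcome depends substantially on the clustering, and asks how the groups should be formed.

In general, no choice of groups suffices. Along a chain of strongly correlated markers, every cut separates two almost collinear columns. Control of the usual gFDR then forces a large prediction risk (Proposition 1), because this criterion counts a nearly perfect proxy as an error. Grouping was introduced precisely to avoid such distinctions. We therefore build the same tolerance into the criterion and judge each selected group by what it adds to the other *selected* groups. We call the resulting error rate the selected-model FDR (sFDR). For orthogonal groups it bounds the usual gFDR from above.

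The difficulty with sFDR is circularity. The hypotheses depend on the final model, so removing one insignificant group changes the hypotheses about all the others.

### 1.2 Aims and Key Results

We aim to obtain sFDR control and near-optimal prediction from one procedure, with no condition on the design or on signal strength. The first four results concern model (1.1) with known $\sigma$.

- A randomized backward elimination prunes any fixed model of dimension $d$ to $\mathrm{sFDR}\le q$. It runs in polynomial time and costs at most $\sigma^2d\min\{4/q,\,C\log^4(e/q)\}$ in risk (Theorems 1 and 2). After a split of the data, it applies to the support of gSLOPE (Corollary 2).
- For small $q$, a cost of order $\sigma^2d\log(1/q)$ is necessary even for the identity design (Proposition 2).
- For each design and fixed $q$, requiring $\mathrm{sFDR}\le q$ changes the minimax risk over $k$-group models by at most a constant factor. The factor tends to one whenever this risk dominates $\sigma^2$ times the largest dimension of such a model (Corollary 3).
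- For fixed $q$ and $\varepsilon$, bounded group ranks and small $k/m$, one procedure has $\mathrm{sFDR}\le q$ and risk at most $(2+\varepsilon)\sigma^2k\log(m/k)$ on every design, without knowing $k$ (Theorem 4).
- The pruning also works for Gaussian random designs with unknown covariance and error variance. This requires $n$ to be at least of order $q^{-1}(d+\log(4/q))\log^2(2d)$ for $d$ candidate variables (Theorem 5).

All procedures are randomized, and the guarantees average over this randomization. The third and fourth results use first stages that are not polynomial-time. Our constants are conservative, and we do not determine the exact power of $\log(1/q)$.

### 1.3 Outline

Section 2 defines the error rates and discusses earlier work. Section 3 collects tools. Section 4 introduces the elimination procedure, and Section 5 derives the minimax results. Section 6 treats random designs. Two lemmas are proved in the Appendix.

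## 2 Background

### 2.1 FDR control and prediction

For orthogonal designs, the minimax risk over $k$-sparse vectors is $(2+o(1))\sigma^2k\log(p/k)$ as $k/p\to0$. Abramovich et al. [3] showed that thresholding by the Benjamini–Hochberg rule attains it adaptively over a wide range of sparsities. SLOPE [4] controls the FDR for orthogonal designs, and Su and Candès [5] established its sharp minimaxity for orthogonal and independent Gaussian designs. A corresponding result for the effect sizes of orthogonal groups is given in [2], where the extension to general designs is posed as a problem.

Beyond orthogonality, Kos and Bogdan [6] obtain asymptotic FDR results under conditions on the design, the sparsity and the signal strength. Lacroix and Martin [7] bound both FDR and prediction risk for ordered variables. Organ, Kenney and Gu [8] control an FDR for sets of correlated variables chosen from a hierarchy.

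### 2.2 The limits of grouping

Let $V_j\neq\{0\}$ be the column space of $X_{I_j}$. For $S\subset\{1,\dots,m\}$, let $V_S=\sum_{j\in S}V_j$, and let $P_S$ be the orthogonal projection onto $V_S$.

A *selector* is a possibly randomized rule that returns a set $\hat S$ and a fit $\hat\mu\in V_{\hat S}$. Its *risk* is $\mathbb E\|\hat\mu-\mu\|^2$. For $\mu=X\beta$, its gFDR is the expected proportion of $j\in\hat S$ with $X_{I_j}\beta_{I_j}=0$. Proportions and averages over the empty set are zero.

**Proposition 1.** *Suppose that $u\in V_i$ and $v\in V_j$, with $i\ne j$, are unit vectors and $\|u-v\|=\vartheta>0$. If a selector has $\mathrm{gFDR}\le1/4$ for all $\beta$ supported on one group, then its risk is at least $3\sigma^2/(128\vartheta^2)$ for some such $\beta$.*

*Proof.* Take $\mu_1=au$ and $\mu_2=av$ with $a=\sigma/(4\vartheta)$. By Pinsker's inequality, the two laws of $y$ are within $1/8$ in total variation. The corresponding false discovery proportions satisfy $F_1+F_2\ge\mathbf 1\{\hat S\ne\emptyset\}$, since each selected group differs from $i$ or from $j$. Hence

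$$\mathbb P_1(\hat S\ne\emptyset)\le\mathbb E_1F_1+\mathbb E_2F_2+1/8\le5/8 .$$

When $\hat S=\emptyset$, the loss is $a^2$. ∎

### 2.3 False discoveries in the selected model

For $j\in S$ put $\Pi_{j,S}=P_S-P_{S\setminus\{j\}}$. The vector $\Pi_{j,S}\mu$ is the part of the signal that group $j$ explains beyond the rest of $S$.

**Definition 1.** A group $j\in\hat S$ is *false in the selected model* if

$$\langle\Pi_{j,\hat S}\,\hat\mu,\ \Pi_{j,\hat S}\,\mu\rangle\le0.\tag{2.1}$$

The sFDR is the expected proportion of such groups in $\hat S$.

For linearly independent single columns, (2.1) means that the coefficient of $X_j$ in the regression of $\mu$ on $X_{\hat S}$ is zero or differs in sign from its estimate. Thus sFDR is a directional, grouped version of the false variable rate of G'Sell, Hastie and Tibshirani [9], who proposed an estimate of that rate and called for procedures controlling it.

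If the groups are mutually orthogonal, every irrelevant selected group satisfies (2.1), so $\mathrm{gFDR}\le\mathrm{sFDR}$. For an arbitrary design, every irrelevant selected group satisfies (2.1) whenever $\hat S$ contains all relevant groups. A proxy for an omitted group, however, can count as a true discovery.

Screening followed by testing, as in Barber and Candès [10], controls directional errors relative to the screened model. It gives no bound on the risk of the reported model, since two nearly equal columns carrying a strong signal may both be dropped. The simultaneous inference of Berk et al. [11] does resolve the circularity. Its critical value for $d$ variables can be of order $\sqrt d$, so eliminating variables at that threshold guarantees only a loss of order $\sigma^2d^2$. We know of no earlier procedure that combines sFDR control with a near-optimal risk bound for arbitrary designs.

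## 3 Notations, mathematical tools and techniques

We write $d(S)=\dim V_S$ and $l(S)=\sum_{j\in S}\dim V_j$. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 Chains of removals

A *removal* is a pair $(j,S)$ with $j\in S$, and it leads from $S$ to $S\setminus\{j\}$. If consecutive removals lead from $S_0$ to $\hat S$, their projections $\Pi_{j,S}$ are mutually orthogonal and sum to $P_{S_0}-P_{\hat S}$. Therefore, for every vector $u$,

$$\sum_{\text{removals}}\|\Pi_{j,S}u\|^2=\|P_{S_0}u-P_{\hat S}u\|^2\le\|P_{S_0}u\|^2.\tag{3.1}$$

### 3.2 Splitting a Gaussian observation

Let $B$ be a standard $n$-dimensional Brownian bridge, independent of $y$. Then

$$Y_t:=ty+\sigma B_t=t\mu+\sigma W_t,\qquad t\in[0,1],\tag{3.2}$$

where $W$ is a standard Brownian motion. Divide $[0,1]$ into intervals of lengths $t_i$. The increments of $Y$, divided by these lengths, are independent vectors with laws $\mathcal N(\mu,\sigma^2t_i^{-1}\mathbf I_n)$. This is a standard substitute for sample splitting; see [12].

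### 3.3 Random matrices

Let $G$ be an $n$ by $D$ matrix of independent standard normal entries, with $D\le n$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt D+t$ of $\sqrt n$ [13, Theorem II.13].

## 4 Random backward elimination

### 4.1 Formulation of the procedure

Each removal is assigned a cost, for example the resulting increase of the residual sum of squares. Cheap removals are preferred, but every removal has some chance of being made.

---

**Procedure 1** Random backward elimination

**input:** a set $S_0$, costs $c(j,S)\ge0$, a budget $T>0$

Set $S=S_0$. While $S\neq\emptyset$:

1. if $c(j,S)=0$ for some $j\in S$, remove the first such $j$;
2. otherwise, either stop or remove one $j\in S$, with probabilities proportional to
$$\frac1T\quad\text{for stopping},\qquad\frac1{|S|\,c(j,S)}\quad\text{for removing }j.$$

**output:** the final set $\hat S$

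---

The following identity turns an average over the final model into a sum over the removals. Projections within the final model may be arbitrarily dependent, whereas those of the removals are orthogonal.

**Lemma 1.** *For fixed costs and any function $f(j,S)$,*

$$\mathbb E\Big[\frac1{|\hat S|}\sum_{j\in\hat S}f(j,\hat S)\Big]=\frac1T\,\mathbb E\Big[\sum_{\text{removals}}c(j,S)f(j,S)\Big].\tag{4.1}$$

*In particular, the expected total cost of the removals is at most $T$.*

*Proof.* Each set is visited at most once. For $j\in S$ we claim that

$$c(j,S)\,\mathbb P\big(\text{the removal }(j,S)\text{ is made}\big)=\frac T{|S|}\,\mathbb P(\hat S=S).$$

If all costs at $S$ are positive, this is the ratio prescribed in step 2. Otherwise the procedure cannot stop at $S$ and makes only a removal of zero cost there, so both sides vanish. Multiply by $f(j,S)$ and sum over all pairs. The last statement is the case $f=1$. ∎

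We apply (4.1) conditionally on the data, with $f$ the indicator of a false discovery.

### 4.2 sFDR control

**Theorem 1.** *Consider model (1.1) with any design and any $\mu$. Fix $q\in(0,1)$ and a nonempty set $S_0$, and put $d=d(S_0)$. Run Procedure 1 with $c(j,S)=\|\Pi_{j,S}y\|^2$ and $T=\sigma^2d/q$, and let $\hat\mu=P_{\hat S}y$. Then*

$$\mathrm{sFDR}\le q,\qquad\mathbb E\|\hat\mu-P_{S_0}\mu\|^2\le4\sigma^2d/q.$$

*Proof.* Call a pair $(j,S)$ false if $\langle\Pi_{j,S}y,\Pi_{j,S}\mu\rangle\le0$. For $S=\hat S$ this is (2.1). A false pair satisfies

$$\|\Pi_{j,S}z\|^2=\|\Pi_{j,S}y-\Pi_{j,S}\mu\|^2\ge c(j,S).$$

By (4.1) and (3.1),

$$\mathrm{sFDR}\le\frac1T\,\mathbb E\sum_{\text{removals}}\|\Pi_{j,S}z\|^2\le\frac{\mathbb E\|P_{S_0}z\|^2}T=q.$$

The total cost equals $\|P_{S_0}y-\hat\mu\|^2$, so its expectation is at most $T$. Minkowski's inequality gives $\mathbb E\|\hat\mu-P_{S_0}\mu\|^2\le(\sqrt T+\sigma\sqrt d)^2\le4\sigma^2d/q$. ∎

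**Remark 1.** The only property of the errors used here is $\mathbb E\|P_{S_0}z\|^2\le\sigma^2d$.

### 4.3 Small target levels

We now replace $1/q$ by a power of $\log(1/q)$. The data are split into $L$ copies, and each copy is used only to check the preceding one. Disagreements become geometrically rarer along the sequence. The last copy therefore has almost no influence on the elimination, and behaves nearly like fresh data.

Checking estimates against a holdout, and bounding overfitting by the description length of the disagreements, are ideas from adaptive data analysis [14]. A layered scheme with geometric decay appears, for private query release, in [15].

---

**Procedure 2** Elimination with a sequence of checks

**input:** $y$, $\sigma$, $q$, a nonempty set $S_0$

1. Delete from $S_0$, one at a time, groups with $\Pi_{j,S_0}=0$. Let $s$ be the number of groups that remain.
2. Let $L$ be the least positive integer with $2^L\ge1280L/q$. Split $y$ into independent $y_1,\dots,y_L$, each with variance $\tau^2=L\sigma^2$.
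3. For a pair $(j,S)$ put $v_i=\Pi_{j,S}y_i/\tau$ and $b(j,S)=4\operatorname{rank}\Pi_{j,S}+128L$.
   - The pair has *type* 1 if $\|v_1\|^2\le8L^2b(j,S)$.
   - Otherwise it has *type* $i$ if $i$ is the least index in $\{2,\dots,L\}$ with $\|v_i-v_{i-1}\|>\|v_1\|/(2L)$.
   - A pair with no type is *confirmed*.
4. Run Procedure 1 with $T=s$, with cost $\|v_1\|^2$ for confirmed pairs and cost $q/2$ for all other pairs.

**output:** $\hat S$ and $\hat\mu=P_{\hat S}y_1$

---

Costs are needed only at the visited sets, so both procedures run in polynomial time. Step 1 preserves $V_{S_0}$ and ensures that $s\le d(S_0)$.

**Theorem 2.** *In the setting of Theorem 1, Procedure 2 satisfies*

$$\mathrm{sFDR}\le q,\qquad\mathbb E\|\hat\mu-P_{S_0}\mu\|^2\le C_0\,\sigma^2d\log^4(e/q),$$

*where $C_0\ge1$ is an absolute constant.*

Before the proof we state a lemma. Put $z_i=(y_i-\mu)/\tau$, and define the standard normal vectors

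$$\xi_i=(z_i-z_{i-1})/\sqrt2\quad(2\le i\le L),\qquad\xi_{L+1}=z_L.$$

Let

$$H(\xi)=\sum_{\text{removals}}\|\Pi_{j,S}\xi\|^2\,\mathbf 1\big\{\|\Pi_{j,S}\xi\|^2>b(j,S)\big\}.$$

Let $\nu_i$ be the expected number of removals of type $i$, and put $\nu_{\ge i}=\nu_i+\dots+\nu_L$.

**Lemma 2.** *For $2\le i\le L$,*

$$\mathbb EH(\xi_{i+1})\le16L\,\nu_{\ge i}+16\cdot2^{-L}s.$$

The proof is given in Appendix A.

*Proof of Theorem 2.* We first show that removals of type $L$ are rare. A pair of type $i\ge2$ satisfies

$$\|\Pi_{j,S}\xi_i\|^2>\frac{\|v_1\|^2}{8L^2}>b(j,S)\ge128L.\tag{4.2}$$

Hence $128L\,\nu_{i+1}\le\mathbb EH(\xi_{i+1})$ for $2\le i\le L-1$, and Lemma 2 gives

$$\nu_{i+1}\le\frac{\nu_{\ge i}}8+\frac{2^{-L}s}{8}.$$

Put $M=\sum_{i=2}^L2^i\nu_i$. We have $\nu_2\le s$ and $\sum_{i=2}^{L-1}2^{i+1}\nu_{\ge i}\le4M$. Multiplying the last display by $2^{i+1}$ and summing therefore gives $M\le4s+M/2+s/4$. Thus $\nu_L\le9\cdot2^{-L}s$, and Lemma 2 with $i=L$ yields

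$$\mathbb EH(z_L)\le160L\,2^{-L}s\le qs/8.\tag{4.3}$$

Next we bound the sFDR. Call a pair false if $\langle v_1,\Pi_{j,S}\mu\rangle\le0$. Such a pair satisfies $\|v_1-\Pi_{j,S}\mu/\tau\|\ge\|v_1\|$. If it is also confirmed, then $\|v_L-v_1\|\le\|v_1\|/2$, and so

$$\|\Pi_{j,S}z_L\|^2=\|v_L-\Pi_{j,S}\mu/\tau\|^2\ge\|v_1\|^2/4>b(j,S).$$

The false confirmed removals therefore cost at most $4H(z_L)$ in total. The unconfirmed removals cost at most $qs/2$. By (4.1) and (4.3),

$$\mathrm{sFDR}\le\frac1s\Big(\frac{qs}2+4\,\mathbb EH(z_L)\Big)\le q.$$

Finally, $\|P_{S_0}y_1-\hat\mu\|^2/\tau^2$ is the sum of $\|v_1\|^2$ over all removals. We bound this sum by type.

- Confirmed removals contribute at most $T=s$ in expectation.
- Removals of type 1 contribute at most $8L^2(4d+128Ls)$, because the ranks along a chain sum to at most $d$.
- For each $i\ge2$, removals of type $i$ contribute at most $8L^2\|P_{S_0}\xi_i\|^2$, by (4.2) and (3.1). This has expectation $8L^2d$.

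Since $s\le d$, we obtain $\mathbb E\|P_{S_0}y_1-\hat\mu\|^2\le CL^3\tau^2d$. Also $\mathbb E\|P_{S_0}(y_1-\mu)\|^2=\tau^2d$. The claim follows from $\tau^2=L\sigma^2$ and $L\le C\log(e/q)$. ∎

The probability of at least one false discovery is at most $|S_0|\cdot\mathrm{sFDR}$. Taking $q=\alpha/|S_0|$ gives familywise control at a cost nearly linear in $d$.

**Corollary 1.** *In the setting of Theorem 1, for every $\alpha\in(0,1)$ there is a polynomial-time selector that, with probability at least $1-\alpha$, reports no group satisfying (2.1), and for which*

$$\mathbb E\|\hat\mu-P_{S_0}\mu\|^2\le C_0\,\sigma^2d\log^4(e|S_0|/\alpha).$$

### 4.4 A lower bound

**Proposition 2.** *Let $X=\mathbf I_d$ with singleton groups, and let $q<1/8$. Every selector with $\mathrm{sFDR}\le q$ for all $\mu$ has maximal risk at least $\frac14\sigma^2d\log\frac1{8q}$.*

*Proof.* Put $a=\sqrt{2\log(1/(8q))}$, and draw the $\mu_j$ independently and uniformly from $\{0,a\sigma\}$. Let $\alpha_j=\mathbb P(j\in\hat S\mid\mu_j=0)$. Since $|\hat S|\le d$, sFDR control gives $\sum_j\alpha_j\le2dq$.

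On the event $\{y_j\le a\sigma\}$, the likelihood ratio of $\mu_j=a\sigma$ against $\mu_j=0$ is at most $e^{a^2/2}=1/(8q)$. Hence

$$\mathbb P(j\in\hat S\mid\mu_j=a\sigma)\le\frac12+\frac{\alpha_j}{8q}.$$

These probabilities sum to at most $3d/4$. On average, at least $d/8$ nonzero coordinates are therefore omitted, each with loss $a^2\sigma^2$. ∎

## 5 Selection with near-minimax risk

Throughout this section $\varepsilon\in(0,1/2]$, and

$$\kappa=\kappa(q)=\min\{4/q,\ C_0\log^4(e/q)\}.$$

### 5.1 Pruning a model chosen from the data

---

**Procedure 3** Two-stage selection

1. Split $y$ into independent $y'$ and $y''$, with variances $\sigma^2/(1-\varepsilon)$ and $\sigma^2/\varepsilon$.
2. Choose a set $S_0$ using $y'$ only. If it is empty, return $\hat S=\emptyset$ and $\hat\mu=0$.
3. Prune $S_0$ using $y''$, by the method of Theorem 1 or Theorem 2, whichever has the smaller bound.

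---

Condition on $S_0$ and apply these theorems. Since $\hat\mu\in V_{S_0}$, we obtain for every $\mu$

$$\mathrm{sFDR}\le q,\qquad\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\|\mu-P_{S_0}\mu\|^2+\frac{\kappa\sigma^2}\varepsilon\,\mathbb E\,d(S_0).\tag{5.1}$$

As $P_{S_0}\mu$ is the point of $V_{S_0}$ nearest to $\mu$, this has an immediate consequence.

**Corollary 2.** *Let $\tilde\beta$ be a gSLOPE estimate computed from $y'$ with any tuning parameters, and let $S_0$ be its set of nonzero groups. For every design, Procedure 3 has $\mathrm{sFDR}\le q$ and risk at most*

$$\mathbb E\|X\tilde\beta-\mu\|^2+\kappa\sigma^2\,\mathbb E\,d(S_0)/\varepsilon.$$

### 5.2 Starting from an arbitrary estimator

The initial estimator need not be sparse.

**Theorem 3.** *Consider model (1.1) with any design. Let $\tilde\mu$ be any estimator computed from $y'$, and let $r(\mu)$ be its risk. In Procedure 3, choose $S_0$ to minimize*

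$$\|\tilde\mu-P_S\tilde\mu\|^2+h\,d(S),\qquad h=\kappa\sigma^2/\varepsilon^2.$$

*Then $\mathrm{sFDR}\le q$ for all $\mu$, and for all $\mu$ and $S$,*

$$\mathbb E\|\hat\mu-\mu\|^2\le(1+3\varepsilon)\,r(\mu)+(1+2\varepsilon)\|\mu-P_S\mu\|^2+2\kappa\varepsilon^{-3}\sigma^2d(S).\tag{5.2}$$

*Proof.* Write $\Delta=\|\tilde\mu-\mu\|$ and $a=\|\mu-P_S\mu\|$. Comparing $S_0$ with $S$ gives

$$h\,d(S_0)\le(\Delta+a)^2+h\,d(S)\le2\Delta^2+2a^2+h\,d(S).\tag{5.3}$$

Now let $U=S\cup S_0$ and $Q=P_U-P_{S_0}$. Comparing $S_0$ with $U$ gives $\|Q\tilde\mu\|^2\le h\,d(S)$. Hence $\|Q\mu\|\le\Delta+\sqrt{h\,d(S)}$, and

$$\|\mu-P_{S_0}\mu\|^2=\|\mu-P_U\mu\|^2+\|Q\mu\|^2\le a^2+(1+\varepsilon)\Delta^2+(1+\varepsilon^{-1})\,h\,d(S).\tag{5.4}$$

The last term in (5.1) equals $\varepsilon h\,\mathbb Ed(S_0)$. Insert (5.3) and (5.4), and use $1+\varepsilon+\varepsilon^{-1}\le2\varepsilon^{-1}$. ∎

Let $\Theta_k=\bigcup_{|S|\le k}V_S$ and $d_k=\max_{|S|\le k}d(S)$. Denote by $R_k$ the minimax risk over $\Theta_k$ among all estimators. Denote by $R_k(q)$ the minimax risk over $\Theta_k$ among selectors with $\mathrm{sFDR}\le q$ for all $\mu\in\mathbb R^n$.

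**Corollary 3.** *For every design, every grouping and every $k\ge1$,*

$$R_k\le R_k(q)\le(1+8\varepsilon)R_k+2\kappa\varepsilon^{-3}\sigma^2d_k.$$

*In particular, $R_k(q)\le(5+16\kappa)R_k$. Moreover, $R_k(q)/R_k\to1$ along any sequence of problems with $R_k/(\kappa\sigma^2d_k)\to\infty$.*

*Proof.* The set $\Theta_k$ is a cone, so its minimax risk based on $y'$ is $R_k/(1-\varepsilon)$. Apply (5.2) to estimators approaching this value, with $|S|\le k$ chosen so that $\mu\in V_S$. Since $(1+3\varepsilon)/(1-\varepsilon)\le1+8\varepsilon$, the first claim follows.

Next, $\Theta_k$ contains a subspace of dimension $d_k$, so $R_k\ge\sigma^2d_k$. Taking $\varepsilon=1/2$ gives the second claim. For the third, take the limit with $\varepsilon$ fixed and then let $\varepsilon\to0$. ∎

### 5.3 Adaptation to unknown sparsity

It remains to supply an initial estimator that works for every design. We use a continuous-time form of the progressive mixture rule [16]. The factor 2 reflects the relation between information and mean squared error in Gaussian noise [17].

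**Lemma 3.** *Let $(\pi_S)$ be positive weights summing to one. From an observation with law $\mathcal N(\mu,v\mathbf I_n)$ one can construct a randomized estimator $\tilde\mu$ such that, for all $\mu$ and $S$,*

$$\mathbb E\|\tilde\mu-\mu\|^2\le\|\mu-P_S\mu\|^2+\frac v{1-\varepsilon}\Big(2\log\frac1{\pi_S}+d(S)\log\frac1\varepsilon\Big).$$

The proof is given in Appendix B. We can now state the main result.

**Theorem 4.** *Consider model (1.1) with known $\sigma$, any design and any grouping. For every $q\in(0,1)$ and $\varepsilon\in(0,1/2]$ there is a selector such that, for all $\mu\in\mathbb R^n$, $\mathrm{sFDR}\le q$ and*

$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{S\ne\emptyset}\Big\{(2+C\varepsilon)\Big(\|\mu-P_S\mu\|^2+\sigma^2|S|\log\frac m{|S|}\Big)+\frac{C\sigma^2l(S)}{\varepsilon^3}\log^4\frac eq\Big\}.$$

*Suppose in addition that all groups have rank at most $l$, that $\varepsilon$ is fixed, and that $l\log^4(e/q)=o(\log(m/k))$. Then, uniformly over designs,*

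$$\sup_{\mu\in\Theta_k}\mathbb E\|\hat\mu-\mu\|^2\le(2+C\varepsilon+o(1))\,\sigma^2k\log(m/k).$$

*Proof.* Take $\pi_S$ proportional to $2^{-|S|-1}\binom m{|S|}^{-1}$. These numbers sum to less than one, so for nonempty $S$,

$$\log(1/\pi_S)\le|S|\log(m/|S|)+3|S|.$$

Apply Lemma 3 to $y'$, with $v=\sigma^2/(1-\varepsilon)$, and insert the result into (5.2). The first bound follows because $\max\{|S|,d(S)\}\le l(S)$.

For the second bound, choose $S$ with $|S|=k$ and $\mu\in V_S$, and use $l(S)\le kl$. ∎

By the orthogonal minimax result recalled in Section 2.1, the constant 2 in front of $\sigma^2k\log(m/k)$ cannot be lowered, even if error control is abandoned.

## 6 Random design with unknown covariance and variance

Let $(x,Y)$ be a centered Gaussian vector in $\mathbb R^{p+1}$ with unknown covariance, and suppose that we observe $n$ independent copies. In this section $V_S$, $P_S$, $\Pi_{j,S}$ and $\langle\cdot,\cdot\rangle$ refer to random variables in $L^2$. Definition 1 is applied with $Y$ in place of $\mu$. In particular, a selected group is false if it is independent of $Y$ given the other selected groups.

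Write $\langle f,g\rangle_n$ for the sample mean of $fg$, and $\hat P_S$ for the corresponding least squares projection. Let $S_0$ be fixed, or chosen from an independent sample. Suppose that it contains $s\ge1$ groups and $d$ variables, and that $Y\notin V_{S_0}$. Put

$$\delta=\frac{\sqrt{d+1}+\sqrt{2\log(4/q)}}{\sqrt n},\qquad J=1+\lceil\log_2s\rceil,\qquad\hat\sigma=\|Y-\hat P_{S_0}Y\|_n.$$

**Theorem 5.** *Assume that $\delta J\le\sqrt q/16$. Run Procedure 1 with*

$$c(j,S)=\|(\hat P_S-\hat P_{S\setminus\{j\}})Y\|_n^2,\qquad T=128\,\delta^2\hat\sigma^2/q,$$

*and let $\hat\mu=\hat P_{\hat S}Y$. Then $\mathrm{sFDR}\le q$. Moreover, with probability at least $1-q/2$, the prediction error for a new observation satisfies*

$$\mathbb E\big[\|Y-\hat\mu\|^2\,\big|\,\text{sample}\big]\le(1+C\delta^2/q)\,\|Y-P_{S_0}Y\|^2.$$

*Proof.* By Section 3.3, with probability at least $1-q/2$,

$$(1-\delta)\|f\|\le\|f\|_n\le(1+\delta)\|f\|$$

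for all $f$ in the span of $Y$ and $V_{S_0}$. Fix a sample in this event. Since $\delta\le1/16$, the symmetric form $\Gamma(f,g)=\langle f,g\rangle_n-\langle f,g\rangle$ satisfies

$$|\Gamma(f,g)|\le(2\delta+\delta^2)\|f\|\|g\|\le3\delta\|f\|_n\|g\|.\tag{6.1}$$

Let $S_0\supset\dots\supset S_K=\hat S$ be the visited sets. Put $g_0=Y-P_{S_0}Y$ and, for $1\le i\le K$,

$$f_i=(\hat P_{S_{i-1}}-\hat P_{S_i})Y,\qquad g_i=(P_{S_{i-1}}-P_{S_i})Y.$$

The $f_i$ are orthogonal in the sample, and the $g_i$ are orthogonal in $L^2$. Since $g_i\perp V_{S_i}$, the $i$th removed group is false in the model $S_{i-1}$ exactly when $\langle f_i,g_i\rangle\le0$. Let $F$ be the set of such $i$, and put

$$A=\sum_{i\in F}\|f_i\|_n^2,\qquad D=\sum_{i=1}^K\|f_i\|_n^2,\qquad B=\sum_{i=1}^K\|g_i\|^2.$$

We have $\langle f_i,Y-P_{S_i}Y\rangle_n=\|f_i\|_n^2$ and $\langle f_i,Y-P_{S_i}Y\rangle=\langle f_i,g_i\rangle$. Since $Y-P_{S_i}Y=g_0+\dots+g_i$, it follows that

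$$A\le\Gamma\Big(\sum_{i\in F}f_i,\ g_0\Big)+\sum_{i\in F}\sum_{t=1}^i\Gamma(f_i,g_t).$$

For the double sum we use the dyadic argument of Rademacher and Menshov. Divide the pairs $t\le i$ into at most $J$ families. One family is the diagonal. Each other pair is assigned according to the length of the smallest dyadic interval containing $t$ and $i$, in which $t$ lies in the left half and $i$ in the right half.

Each family is a union of rectangles with disjoint sets of rows and disjoint sets of columns. By (6.1), orthogonality and the Cauchy–Schwarz inequality, it contributes at most $3\delta\sqrt{AB}$. Therefore

$$\sqrt A\le3\delta\big(\|g_0\|+J\sqrt B\big).\tag{6.2}$$

Next, let $w=\hat P_{S_0}Y-P_{S_0}Y=\hat P_{S_0}g_0$. Then $\|w\|_n^2=\Gamma(w,g_0)$, so $\|w\|_n\le3\delta\|g_0\|$. As $\sqrt B$ is the distance from $P_{S_0}Y$ to $V_{\hat S}$,

$$\sqrt B\le\|P_{S_0}Y-\hat\mu\|\le\tfrac43\big(\sqrt D+3\delta\|g_0\|\big).\tag{6.3}$$

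Also $\|g_0\|\le\|Y-\hat P_{S_0}Y\|\le\frac{16}{15}\hat\sigma$. Combining this with (6.2) and (6.3) gives

$$\sqrt A\le3\delta(1+4\delta J)\|g_0\|+4\delta J\sqrt D\le4\delta\hat\sigma+\tfrac14\sqrt{qD}.$$

Hence $A\le qT/4+qD/8$.

Lemma 1 shows that, given the sample, $\mathbb ED\le T$ and the expected proportion of false groups is $\mathbb EA/T\le3q/8$. The exceptional event adds at most $q/2$, which proves sFDR control.

Finally, $\|Y-\hat\mu\|^2=\|g_0\|^2+\|P_{S_0}Y-\hat\mu\|^2$. The prediction bound follows from (6.3), $\mathbb ED\le T$ and $\hat\sigma\le\|g_0\|_n\le(1+\delta)\|g_0\|$. ∎

**Remark 2.** Suppose that the groups are single markers forming a Gaussian Markov chain along a chromosome, and that $Y=x^\top\beta$ plus independent noise. By the Markov property, a selected marker is false whenever no causal variant lies strictly between its two selected neighbours. Theorem 5 thus bounds the expected proportion of such markers by $q$, for any strength of correlation and without any clustering.

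## A The proof of Lemma 2

**A fixed chain.** Let $Q\sim\chi^2_r$ and $b=4r+128L$. Then

$$\mathbb E\exp\big(\tfrac18Q\,\mathbf 1\{Q>b\}\big)\le1+e^{-b/8}\,\mathbb Ee^{Q/4}=1+e^{-b/8}2^{r/2}\le1+e^{-16L}.$$

Along a fixed chain of at most $s$ removals, the projections of a standard normal vector $\xi$ are independent. For such a chain, therefore,

$$\mathbb E\exp\big(H(\xi)/8\big)\le\exp\big(se^{-16L}\big).\tag{A.1}$$

**A representation by rounds.** All costs in Procedure 2 are at least $\rho=q/2$. Put $\eta=\rho/(\rho+T)$. Independently of the data, draw $N$ with $\mathbb P(N=t)=\eta(1-\eta)^t$ for $t\ge0$. Also draw independent uniform variables $U_t,U_t'$ on $[0,1]$.

In each round $t=1,\dots,N$, use $U_t$ to choose $j$ uniformly from the current set $S$, and remove $j$ if $U'_t\le\rho/c(j,S)$. Do nothing if $S$ is empty.

At a nonempty set $S$, the process stops before the next round with probability $\eta$. It removes $j$ in that round with probability

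$$\frac{(1-\eta)\rho}{|S|\,c(j,S)}=\frac{\eta T}{|S|\,c(j,S)}.$$

Given the data, the chain of removals thus has the same law as in Procedure 1. Moreover $\mathbb EN=T/\rho=2s/q$, and an unconfirmed pair is removed whenever it is drawn.

**Encoding the chain.** Fix $i\in\{2,\dots,L\}$. Let $\mathcal F$ be generated by $y_1,\dots,y_{i-1}$, by $N$ and by the uniform variables. The vector $\xi_{i+1}$ is independent of $\mathcal F$.

For $\omega\in\{0,1\}^N$, define a chain by removing the group drawn in round $t$ exactly when at least one of the following holds:

- $\omega_t=1$;
- the drawn pair has a type smaller than $i$;
- $U_t'\|v_1\|^2\le\rho$.

For each $\omega$ this chain is $\mathcal F$-measurable. Let $H_\omega$ be the value of $H(\xi_{i+1})$ along it.

Let $\omega^*$ mark the rounds in which the actual process makes a removal of type at least $i$. In an unmarked round, the drawn pair either has a smaller type or is confirmed. By induction on the rounds, the chain defined by $\omega^*$ is the actual chain. Writing $|\omega|$ for the number of ones in $\omega$, we also have $\mathbb E|\omega^*|=\nu_{\ge i}$.

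Now (A.1) gives

$$\mathbb E\Big[e^{H(\xi_{i+1})/8-2L|\omega^*|}\,\Big|\,\mathcal F\Big]\le\sum_\omega e^{-2L|\omega|}\,\mathbb E\big[e^{H_\omega/8}\,\big|\,\mathcal F\big]\le(1+e^{-2L})^N\exp\big(se^{-16L}\big).$$

Apply Jensen's inequality conditionally on $\mathcal F$, and then take expectations:

$$\tfrac18\,\mathbb EH(\xi_{i+1})-2L\,\nu_{\ge i}\le\frac{2s}q\,e^{-2L}+se^{-16L}\le2\cdot2^{-L}s.$$

The last step uses $2/q\le2^L$. ∎

## B The proof of Lemma 3

By rescaling we may take $v=1$. Construct $Y_t=t\mu+W_t$ as in (3.2). For $t\in[\varepsilon,1]$ define

$$m_t^S=\frac{P_SY_t}t,\qquad Z_t^S=\exp\Big(\int_\varepsilon^t\langle m_u^S,dY_u\rangle-\frac12\int_\varepsilon^t\|m_u^S\|^2du\Big),$$

$$Z_t=\sum_S\pi_SZ_t^S,\qquad m_t=\frac1{Z_t}\sum_S\pi_SZ_t^Sm_t^S,\qquad\tilde\mu=\frac1{1-\varepsilon}\int_\varepsilon^1m_t\,dt.$$

By Itô's formula, $dZ_t^S=Z_t^S\langle m_t^S,dY_t\rangle$, and hence $dZ_t=Z_t\langle m_t,dY_t\rangle$. Since $Z_\varepsilon=1$,

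$$\log Z_1=\int_\varepsilon^1\langle m_t,dY_t\rangle-\frac12\int_\varepsilon^1\|m_t\|^2dt.$$

We have $\|m_t\|\le\|Y_t\|/\varepsilon$, so the integral with respect to $W$ has mean zero. Therefore

$$2\,\mathbb E\log Z_1=\int_\varepsilon^1\big(\|\mu\|^2-\mathbb E\|m_t-\mu\|^2\big)\,dt.$$

The same identity holds for $Z^S$ and $m^S$. From $Z_1\ge\pi_SZ_1^S$ we conclude that

$$\int_\varepsilon^1\mathbb E\|m_t-\mu\|^2dt\le2\log\frac1{\pi_S}+\int_\varepsilon^1\mathbb E\|m^S_t-\mu\|^2dt.$$

Here $\mathbb E\|m^S_t-\mu\|^2=\|\mu-P_S\mu\|^2+d(S)/t$. Integrate this expression, divide by $1-\varepsilon$, and apply Jensen's inequality to $\tilde\mu$. ∎
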